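\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\upi}{\underline{\pi}}
\newcommand{\ual}{\underline{\alpha}}

\begin{document}

\title[The Erlang C formula as a lower bound]%
{The Erlang C formula is a lower bound for the $M/G/s$ queue with decreasing failure rate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that in a stable first-come first-served $M/G/s$ queue whose service times have a decreasing failure rate, the stationary waiting time is stochastically at least as large as in the $M/M/s$ queue with the same arrival rate and mean service time. This holds for every number of servers and every load, and it establishes a comparison conjectured by Whitt for this class of distributions. As a consequence the Halfin-Whitt delay function is a lower bound for the delay probability of all these systems. The comparison is reversed for two-phase service times with increasing failure rate.
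\end{abstract}
\maketitle

Service systems are commonly staffed by means of the Erlang C formula
\begin{equation}\label{eq:C}
C(s,a)=\frac{a^s}{s!\,(1-\rho)}
\left(\sum_{k=0}^{s-1}\frac{a^k}{k!}+\frac{a^s}{s!\,(1-\rho)}\right)^{-1},
\qquad \rho=\frac as<1 .
\end{equation}
Here $s$ is the number of servers. The mean service time is the unit of time, so the offered load $a$ is also the arrival rate. If service times are exponential, the stationary waiting time $W$ and the number $X$ of customers in the system satisfy
\begin{equation}\label{eq:MM}
\Pr\{W>t\}=C(s,a)\,e^{-(s-a)t},\qquad \Pr\{X\ge s+k\}=C(s,a)\,\rho^k .
\end{equation}

Under square-root staffing, $s=a+\beta\sqrt a$ with $\beta>0$, Halfin and Whitt \cite{HW} showed that $C(s,a)$ converges as $a\to\infty$ to
$$
C_*(\beta)=\left(1+\beta\,\frac{\Phi(\beta)}{\phi(\beta)}\right)^{-1},
$$
where $\Phi$ and $\phi$ are the standard normal distribution function and density. D'Auria \cite{DA} proved that the convergence is strictly monotone, so that
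\begin{equation}\label{eq:DA}
C(a+\beta\sqrt a,a)>C_*(\beta)\qquad\text{for all } a,\beta>0 .
\end{equation}
Replacing an $M/M/s$ queue by its limit is therefore always optimistic.

In applications there is a second approximation, since service times are seldom exponential. For the $M/G/s$ queue no general formula like \eqref{eq:C} is known, and $C(s,a)$ is used in its place. This practice is supported by numerical tables, see \cite{Ti}, and by the light-traffic theorem of \cite{BS}. One would like to know whether this error also has a sign. Whitt \cite{W83} conjectured that the waiting time in the $M/G/s$ queue increases stochastically with the variability of the service time. For one server this follows from the Pollaczek-Khinchine formula, see \cite{DR}. For several servers the usual convexity arguments fail, and with non-Poisson arrivals more variability can even reduce the mean wait \cite{W80}.

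The known bounds for several servers are of a different kind. Comparison with the infinite-server queue bounds the delay probability from below by a Poisson tail, whose limit $1-\Phi(\beta)$ is always less than $1/2$. Related lower bounds on the queue length are in \cite{GG}, and upper bounds on the delay probability or the queue length are in \cite{GG,Go,LG,Ho}. For $s=2$ the delay probability equals $a-1+\Pr\{X=0\}$, which makes that case a relative of the makespan problems solved in \cite{We}. We are not aware of an earlier comparison with \eqref{eq:MM} that holds for all $s$ and $a$ over a nonparametric class of service distributions.

In this note we prove such a comparison for the distributions $G$ with \emph{decreasing failure rate} (DFR), that is, those whose tail $\bar G=1-G$ is log-convex on $[0,\infty)$. The class contains all mixtures of exponentials, the gamma and Weibull distributions with shape at most one, and the Pareto tails $(1+t/b)^{-c}$. Only a finite mean is required.

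The main tool is an exact identity for the error in the birth and death balance equations. It expresses this error through a queue with two tagged servers, as the difference between their completion rates. The rest of the system sees only the superposition of their completions. Under the DFR assumption the difference has a fixed sign, whatever this superposition is.

Several ingredients have precedents. Tags move by the propagation rule of perturbation analysis \cite{Gl}. The relation \eqref{eq:inter} below is a discrete analogue of the commutation between a stochastic flow and the exterior derivative \cite{ELL}; see \cite{CJ} for gradients of birth and death processes. The sign argument is in the spirit of Brown's comparison of DFR renewal processes \cite{Br}.

All queues below are first-come first-served, and $B=\min(X,s)$ is the number of busy servers. We use the following classical facts \cite{KW,Lo,Ti}. The times at which services start and end are continuous nondecreasing functions of the service times. For $a<s$, the queue started empty at time $-k$ increases to the stationary queue as $k\to\infty$, and $\E B=a$. Finally, $W$ is distributed as the stationary virtual waiting time, so $\Pr\{W>0\}=\Pr\{X\ge s\}$.

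\begin{theorem}\label{th:main}
Let $G$ be a DFR distribution on $(0,\infty)$ with mean one, let $s\ge1$ be an integer and let $0<a<s$. In the stationary $M/G/s$ queue, for all $t\ge0$ and all integers $k\ge0$,
\begin{equation}\label{eq:main}
\Pr\{W>t\}\ge C(s,a)\,e^{-(s-a)t},\qquad \Pr\{X\ge s+k\}\ge C(s,a)\,\rho^k .
\end{equation}
The functions $e^{(s-a)t}\Pr\{W>t\}$ and $\rho^{-k}\Pr\{X\ge s+k\}$ are nondecreasing, and $B$ dominates its $M/M/s$ counterpart in the convex order. In particular, if $s=a+\beta\sqrt a$, then
\begin{equation}\label{eq:HWbound}
\Pr\{\sqrt a\,W>t\}>C_*(\beta)\,e^{-\beta t}\qquad\text{for all } t\ge0 .
\end{equation}
\end{theorem}

Exponential service gives equality in \eqref{eq:main}. Letting $a\to\infty$, it also shows that \eqref{eq:HWbound} is the best bound that depends only on $\beta$ and $t$.

\begin{proof}
Inequality \eqref{eq:HWbound} follows from \eqref{eq:main} and \eqref{eq:DA}. We prove the other statements for phase-type distributions in Steps 1--5, and pass to the limit in Step 6. Steps 1--3 do not use the DFR assumption.

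\medskip\noindent\emph{Step 1: queues with tags.}
Let $\bar G(t)=\alpha e^{tT}\one$, where $\alpha$ is a probability row vector on the phases $1,\dots,m$ and $T$ is an invertible subgenerator. Let $\mu=-T\one$ be the vector of completion rates, and let
$$
\pi=\int_0^\infty\alpha e^{vT}\,dv .
$$
Since the mean is one, $\pi$ is a probability vector. Moreover $\pi T=-\alpha$ and $\pi\mu=1$. We add an absorbing phase $0$, with $\mu(0)=0$, for customers who have left.

A state is a finite word $x=x_1x_2\cdots x_n$ listing the phases of the customers in their order in the line. Each customer draws an initial phase on arrival and keeps it while waiting. We write $|x|$ for the number of nonzero letters, and $x^j$ for the word $x$ with its $j$th letter replaced by $0$. A probability vector written in place of a letter means that this letter is averaged, independently of the others. Thus $\alpha^q$ stands for $q$ new customers.

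Let $\cS_i$ be the generator of the phase process acting on the $i$th letter, and let $\cA F(x)=F(x\alpha)$. The operators $\cS_i$ commute with each other and, on words of length at least $i$, with $\cA$. If $\pi$ stands in position $i$, then
\begin{equation}\label{eq:pi}
(\cS_iF)(y\,\pi\,z)=F(y\,0\,z)-F(y\,\alpha\,z).
\end{equation}
Let $c_i(x)$ be the indicator that fewer than $s$ nonzero letters precede position $i$. The generator of the queue is
$$
L=a(\cA-I)+\sum_i c_i\,\cS_i .
$$
Regard $c_i$ as a multiplication operator, and define the commutator $e_{ji}=[\cS_j,c_i]=\cS_jc_i-c_i\cS_j$. Explicitly,
$$
(e_{ji}F)(x)=\mu(x_j)\,\big(c_i(x^j)-c_i(x)\big)\,F(x^j).
$$
When $x_i$ and $x_j$ are nonzero, the difference $c_i(x^j)-c_i(x)$ equals one if $j$ is in service and $i$ is the first waiting customer. Otherwise it is zero.

A \emph{one-tag function} is a bounded function $\theta_j(x)$ of a word and a position in it, which vanishes when $x_j=0$. A \emph{two-tag function} is a bounded function $\sigma_{jk}(x)$ which vanishes when $x_j=0$, $x_k=0$ or $j=k$. Define
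\begin{align*}
(L_1\theta)_j&=L\theta_j+\sum_i e_{ji}\,\theta_i ,\\
(L_2\sigma)_{jk}&=L\sigma_{jk}+\sum_i e_{ji}\,\sigma_{ik}+\sum_i e_{ki}\,\sigma_{ji} .
\end{align*}
These are the generators of the queue with one and with two tagged customers, under the following rule. A tagged customer who completes service passes the tag to the first waiting customer. The process is killed if nobody is waiting, or if the two tags meet. All rates are bounded, so $L$, $L_1$ and $L_2$ are bounded operators. A superscript $0$ on them means that the arrival term is dropped.

\medskip\noindent\emph{Step 2: a commutation relation.}
For a one-tag function $\theta$, define the two-tag function
$$
(d\theta)_{jk}=\cS_j\theta_k-\cS_k\theta_j .
$$
From $\cS_jL=L\cS_j+\sum_ie_{ji}\cS_i$ we get
$$
\cS_j(L_1\theta)_k=L\,\cS_j\theta_k+\sum_ie_{ji}\,\cS_i\theta_k+\sum_ie_{ki}\,\cS_j\theta_i
+\sum_i\big[\cS_j,[\cS_k,c_i]\big]\theta_i .
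$$
The last sum is symmetric in $j$ and $k$, because $\cS_j$ and $\cS_k$ commute. Subtracting the same expression with $j$ and $k$ exchanged gives $dL_1=L_2d$. The computation also holds without arrivals, and hence
\begin{equation}\label{eq:inter}
d\,e^{uL_1}e^{tL_1^0}=e^{uL_2}e^{tL_2^0}\,d,\qquad u,t\ge0 .
\end{equation}

\medskip\noindent\emph{Step 3: the stationary identity.}
Call a one-tag function \emph{regular} if its value is unchanged when zeros are deleted from the word and when the customers in service are permuted, with the tag following its customer. By the description in Step 1, the semigroups of $L_1$ and $L_1^0$ preserve regularity. For regular functions we may work with words without zeros. We mark the tagged letter by underlining it.

Write $x=x'x''$, where $x'$ lists the customers in service and $x''$ those waiting. For a regular $\theta$ put
$$
\cR\theta(x)=\sum_ic_i(x)\theta_i(x),\qquad
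\cV\theta(x)=\theta(x'\,\upi\,x''),\qquad
b_\theta(x)=\one_{\{|x|<s\}}\,\theta(x\,\ual).
$$
So $\cR$ tags a real customer in service, while $\cV$ inserts a virtual tagged customer ahead of those waiting.

We compare these operations with the dynamics. An arrival adds a term to $\cR\theta$ exactly when $|x|<s$. Together with $\cS_jc_i=c_i\cS_j+e_{ji}$, this gives
\begin{equation}\label{eq:R}
L\,\cR\theta=\cR\,L_1\theta+a\,b_\theta .
\end{equation}
For $\cV$ we claim that
\begin{equation}\label{eq:V}
L\,\cV\theta=\cV\,L_1\theta+b_\theta-\varepsilon_\theta ,
\end{equation}
where
$$
\varepsilon_\theta(x)=
\begin{cases}
a\,\big[\theta(x\,\upi\,\alpha)-\theta(x\,\alpha\,\upi)\big], & |x|=s-1,\\[3pt]
\displaystyle\sum_{i=1}^s\mu(x_i)\big[\theta(y^{(i)}\,\upi\,p\,z)-\theta(y^{(i)}\,p\,\upi\,z)\big], & |x|>s,\\[3pt]
0, & \text{otherwise.}
\end{cases}
$$
In the second line $x''=pz$, where $p$ is the first waiting letter, and $y^{(i)}$ is $x'$ with its $i$th letter removed.

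To check \eqref{eq:V}, note first that the virtual customer is served only when $|x|<s$. Nobody is then waiting, so by \eqref{eq:pi} its own transitions contribute $-b_\theta$ to $\cV L_1\theta$. Every other transition commutes with the insertion, up to a permutation of the customers in service, unless it makes a real customer start service on the last free server. This happens at an arrival when $|x|=s-1$, and at a completion when $|x|>s$. In these two cases the virtual customer takes that server if it is inserted before the transition, and waits if it is inserted afterwards. The resulting difference is $\varepsilon_\theta$.

Now take expectations under the stationary law of the queue, with zeros deleted. The left sides of \eqref{eq:R} and \eqref{eq:V} have mean zero, so
$$
\E\big[(\cR-a\cV)L_1\theta\big]=-a\,\E\,\varepsilon_\theta .
$$
Given the phases in service and the number waiting, the phases of the waiting customers are independent with law $\alpha$. Therefore
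$$
\E\,\varepsilon_\theta=\sum_{y,q}\nu(y,q)\,
\big[\theta(y\,\upi\,\alpha\,\alpha^q)-\theta(y\,\alpha\,\upi\,\alpha^q)\big].
$$
Here $\nu(y,q)\ge0$ is the stationary rate of service starts at which the other $s-1$ servers are busy in phases $y$ and $q$ customers are left waiting. These rates have a finite sum.

By \eqref{eq:pi},
\begin{align*}
(d\theta)_{s,s+1}(y\,\pi\,\pi\,\alpha^q)
={}&\theta(y\,0\,\upi\,\alpha^q)-\theta(y\,\alpha\,\upi\,\alpha^q)\\
&-\theta(y\,\upi\,0\,\alpha^q)+\theta(y\,\upi\,\alpha\,\alpha^q),
\end{align*}
and the two terms containing a zero cancel by regularity. We have shown that
\begin{equation}\label{eq:gen}
\E\big[(\cR-a\cV)L_1\theta\big]=-a\sum_{y,q}\nu(y,q)\,(d\theta)_{s,s+1}(y\,\pi\,\pi\,\alpha^q).
\end{equation}

Fix $t\ge0$ and a bounded nondecreasing function $f$ on the integers. Put
$$
\eta_j(x)=f(|x|)\,\one_{\{x_j\ne0\}},\qquad \theta^u=e^{uL_1}e^{tL_1^0}\eta .
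$$
The functions $\theta^u$ are regular and uniformly bounded. They tend to zero pointwise as $u\to\infty$, because the tagged process is killed by the time the queue empties. Applying \eqref{eq:gen} to $\theta^u$ and integrating in $u$, we obtain the identity
\begin{equation}\label{eq:id}
\E\,\cR\theta^0-a\,\E\,\cV\theta^0
=a\int_0^\infty\sum_{y,q}\nu(y,q)\,(d\theta^u)_{s,s+1}(y\,\pi\,\pi\,\alpha^q)\,du .
\end{equation}

\medskip\noindent\emph{Step 4: the sign.}
We show that every term on the right of \eqref{eq:id} is nonnegative. For distinct customers $j,k$ who are present,
$$
(d\eta)_{jk}(x)=\big(f(|x|)-f(|x|-1)\big)\,H_0(x_j,x_k),\qquad H_0(p,p')=\mu(p')-\mu(p).
$$
By \eqref{eq:inter}, the term in question is the expected value of $d\eta$ at time $\tau=u+t$ in the two-tag queue. Arrivals are switched off at time $u$, and killed paths contribute zero. Initially the first tag is in service, the second is first in line, and their phases are independent with law $\pi$.

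Let the \emph{environment} consist of the phases of the untagged customers in service, the number of untagged customers waiting, and the indicator that the second tag has entered service. The environment determines $|x|$. Since the untagged waiting customers have independent phases with law $\alpha$, we may draw these phases when service starts.

Regard a function $H$ of the two tagged phases as a bilinear form on row vectors, and define
\begin{align*}
(U_rH)(\xi,\xi')&=H(\xi e^{rT},\xi'e^{rT}),\\
(JH)(\xi,\xi')&=(\xi\mu)\,H(\alpha,\xi')+(\xi'\mu)\,H(\xi,\alpha).
\end{align*}
While both tags are in service, $U_r$ describes a period of length $r$ without tagged completions. The operator $J$ describes a completion by either tag, followed by a new service.

The rates of arrivals and of untagged transitions do not depend on the tagged phases. Before the first untagged completion only the first tag is served, and its completion kills the process. Afterwards both tags remain in service. A tagged completion then removes one waiting customer from the environment, or kills the process if there is none. This effect is \emph{the same for the two tags}.

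Decompose the expectation according to the path of the environment on $[0,\tau]$. Consider a surviving path on which the second tag enters service at time $r$ and tagged completions occur at times $r<t_1<\dots<t_n<\tau$. Its contribution is a nonnegative factor, which depends only on the path and includes the increment of $f$, multiplied by
\begin{equation}\label{eq:weight}
H(\pi e^{rT},\pi),\qquad\text{where}\quad
H=U_{t_1-r}\,J\,U_{t_2-t_1}\,J\cdots J\,U_{\tau-t_n}H_0 .
\end{equation}
For $n=0$ this reads $H=U_{\tau-r}H_0$. If the second tag is still waiting at time $\tau$, the multiplier is $H_0(\pi e^{\tau T},\pi)$, which has the same form. It remains to show that \eqref{eq:weight} is nonnegative.

Let $\gamma_v=\alpha e^{vT}/\bar G(v)$ be the law of the phase at age $v$. The failure rate $h(v)=\gamma_v\mu$ is nonincreasing by assumption. Write $\hat H(v,w)=H(\gamma_v,\gamma_w)$. Let $\cK$ be the set of antisymmetric $H$ such that, for every $w\ge0$,
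$$
v\mapsto\hat H(v,w)\quad\text{is nondecreasing on }[w,\infty).
$$
Since $\hat H(w,w)=0$, every $H\in\cK$ satisfies $\hat H(v,w)\ge0$ for $v\ge w$.

We have $\hat H_0(v,w)=h(w)-h(v)$, so $H_0\in\cK$. The operators $U_r$ and $J$ preserve antisymmetry, and for $H\in\cK$,
\begin{align*}
\widehat{U_rH}(v,w)&=\frac{\bar G(v+r)}{\bar G(v)}\,\frac{\bar G(w+r)}{\bar G(w)}\,\hat H(v+r,w+r),\\
\widehat{JH}(v,w)&=h(w)\,\hat H(v,0)-h(v)\,\hat H(w,0).
\end{align*}
For $v\ge w$, the first expression is a product of nonnegative nondecreasing functions of $v$. The second is nondecreasing in $v$ because $\hat H(v,0)$ is nondecreasing, $h$ is nonincreasing and $\hat H(w,0)\ge0$. So both operators map $\cK$ into itself, and the form $H$ in \eqref{eq:weight} belongs to $\cK$.

Finally, $\pi e^{rT}=\int_r^\infty\bar G(v)\gamma_v\,dv$. By antisymmetry the region where both ages exceed $r$ contributes zero, and so
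\begin{equation}\label{eq:ages}
H(\pi e^{rT},\pi)=\int_r^\infty\!\!\int_0^r\bar G(v)\,\bar G(w)\,\hat H(v,w)\,dw\,dv\ \ge0 .
\end{equation}
Thus \eqref{eq:id} yields, for every $t\ge0$ and every bounded nondecreasing $f$,
\begin{equation}\label{eq:key}
\E\,\cR\theta^0\ge a\,\E\,\cV\theta^0 .
\end{equation}
For exponential service $H_0=0$, and equality holds.

\medskip\noindent\emph{Step 5: comparison with the Erlang C formula.}
For $t=0$, inequality \eqref{eq:key} reads
\begin{equation}\label{eq:balance}
\E[B\,f(X)]\ge a\,\E f(X+1).
\end{equation}
Let $f$ be the indicator of $(n,\infty)$. For $n\ge s$ we get
\begin{equation}\label{eq:geom}
\Pr\{X\ge n+1\}\ge\rho\,\Pr\{X\ge n\}.
\end{equation}
For $1\le n<s$, using $\E B=a$, we get $\E[X;X\le n]\le a\Pr\{X\le n-1\}$. In terms of $g_n=\E(n-X)^+$ this is
\begin{equation}\label{eq:rec}
n\,g_{n+1}-(n+1)\,g_n\le a\,(g_n-g_{n-1}),\qquad 1\le n<s .
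\end{equation}
Here $g_0=0$, $g_1=\Pr\{X=0\}>0$ and $g_s=s-a$. The ratios $\kappa_n=g_{n-1}/g_n$ therefore satisfy
$$
\kappa_1=0,\qquad \frac n{\kappa_{n+1}}\le n+1+a-a\,\kappa_n .
$$
The corresponding quantities $g_n^M$ and $\kappa_n^M$ of the $M/M/s$ queue satisfy the same relations with equality. By induction $\kappa_n\ge\kappa_n^M$ for $1\le n\le s$, and hence
\begin{equation}\label{eq:cx}
g_n=(s-a)\,\kappa_{n+1}\cdots\kappa_s\ge g_n^M,\qquad 0\le n\le s .
\end{equation}
Since $g_n=\E(n-B)^+$ for $n\le s$, and $B$ has mean $a$ in both queues, this is the asserted convex order. It also gives
$$
\Pr\{X\ge s\}=1-g_s+g_{s-1}\ge 1-g_s^M+g_{s-1}^M=C(s,a).
$$
Together with \eqref{eq:geom}, this proves the statements about $X$.

For the waiting time, let $t$ be arbitrary and let $f$ be the indicator of $[s,\infty)$. Let $F_t(x)$ be the probability that, starting from $x$ and without arrivals, at least $s$ customers remain at time $t$. Then $\E F_t=\Pr\{W>t\}$. On this event a single tag cannot have been lost, because its loss leaves fewer than $s$ customers. So $\theta^0_j(x)=F_t(x)$ whenever $x_j\ne0$, and
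$$
\E\,\cR\theta^0=s\,\E F_t,\qquad \E\,\cV\theta^0=\E\,F_t(x'\,\pi\,x'').
$$
A service started from $\pi$ is stochastically at least as long as one started from $\alpha$. Indeed $\pi$ is a mixture of the $\gamma_v$, and $\bar G(v+r)/\bar G(v)\ge\bar G(r)$. By monotonicity in the service times,
$$
\E\,F_t(x'\,\pi\,x'')\ge\E\,F_t(x'\,\alpha\,x'')=\E\,\cA F_t ,
$$
where the equality holds because the waiting phases are independent with law $\alpha$. Hence \eqref{eq:key} gives $a\,\E\,\cA F_t\le s\,\E F_t$. Since $\partial_tF_t=L^0F_t$ and $\E\,LF_t=0$,
$$
\frac{d}{dt}\,\E F_t=-a\,\E[\cA F_t-F_t]\ge-(s-a)\,\E F_t .
$$
So $e^{(s-a)t}\Pr\{W>t\}$ is nondecreasing, and its value at zero is at least $C(s,a)$. This completes the proof for phase-type distributions.

\medskip\noindent\emph{Step 6: general DFR distributions.}
We approximate $G$ by the shock models of \cite{EMP}. For $n\ge1$ put $p_k=\bar G(k/n)$ for $0\le k\le n^2$, and continue the sequence geometrically with its last ratio. This ratio is less than one, since $\bar G$ is log-convex and tends to zero. The sequence $(p_k)$ is log-convex, and $p_k\le\bar G(k/n)$ for all $k$. Define
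$$
\bar G_n(t)=e^{-nt}\psi(nt),\qquad \psi(z)=\sum_{k\ge0}p_k\,\frac{z^k}{k!} .
$$
This is a phase-type tail. Each phase $k\le n^2$ ends at rate $n$, and service then continues in phase $\min(k+1,n^2)$ with probability $p_k/p_{k-1}$. From $p_{k+1}^2\le p_kp_{k+2}$ and the Cauchy-Schwarz inequality we get $(\psi')^2\le\psi\psi''$, so $G_n$ is DFR.

By the law of large numbers $G_n\to G$ weakly. The mean $n^{-1}\sum_kp_k$ of $G_n$ lies between $\int_0^n\bar G(v)\,dv$ and $1+1/n$, so it tends to one. After rescaling we may assume that every $G_n$ has mean one.

Construct all the stationary queues with the same arrival times, and with service times that converge almost surely. Denote their processes by $X_n(\cdot)$, $B_n(\cdot)$ and $W_n(\cdot)$, the last being the virtual waiting time. For the queues started empty at a fixed time $-k$, the number in system and the virtual waiting time at time $0$ converge almost surely, since a departure at exactly time $0$ has probability zero. Letting $k\to\infty$ gives $B(0)\le\liminf_nB_n(0)$. As $\E B_n(0)=a=\E B(0)$, bounded convergence yields
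$$
\E|B_n(0)-B(0)|=2\,\E\big(B(0)-B_n(0)\big)^+\to0 .
$$
In particular $\Pr\{X(0)=0\}\ge g_1^M>0$ by \eqref{eq:cx}. By ergodicity, almost surely $X(-k)=0$ for some integer $k\ge1$.

For each fixed $k$, stationarity and the last display show that the event $\{X(-k)=0,\ X_n(-k)\ne0\}$ has probability tending to zero. When both queues are empty at $-k$, they agree afterwards with the corresponding queues started empty at that time. It follows that $X_n(0)\to X(0)$ and $W_n(0)\to W(0)$ in probability. The statements about $X$ and $B$ pass to the limit. Those about $W$ pass to the limit at the continuity points of its distribution, and extend to all $t\ge0$ by right-continuity.
\end{proof}

With only two phases, the identity \eqref{eq:id} also has a sign when the failure rate increases. This covers, for example, the sum of two independent exponential times.

\begin{theorem}\label{th:two}
Let $G$ be a phase-type distribution on $(0,\infty)$ with two phases, mean one and strictly increasing failure rate. For every integer $s\ge1$ and every $0<a<s$, both inequalities in \eqref{eq:main} are reversed. If $s\ge2$, then $\Pr\{W>0\}<C(s,a)$.
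\end{theorem}

\begin{proof}
With two phases every antisymmetric form is a multiple of $H_0$, and
$$
U_rH_0=\det(e^{rT})\,H_0,\qquad JH_0=h(0)\,H_0 .
$$
So the form $H$ in \eqref{eq:weight} is a nonnegative multiple of $H_0$, and a positive multiple when $n=0$. The integral formula in \eqref{eq:ages} now gives $H_0(\pi e^{rT},\pi)<0$ for $r>0$. Hence \eqref{eq:key} is reversed. A service started from $\pi$ is now stochastically shorter than one started from $\alpha$, so all the comparisons in Step 5 are reversed.

Let $s\ge2$. Take $t=0$ and let $f$ be the indicator of $[s,\infty)$. Consider the paths that start with $q=0$ and have no arrival, exactly one untagged completion and no tagged completion. They end with $s$ customers and have positive total weight, so the right side of \eqref{eq:id} is strictly negative. The reverse of \eqref{eq:rec} is then strict for $n=s-1$. It follows that $\kappa_s<\kappa_s^M$, that is, $\Pr\{W>0\}<C(s,a)$.
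\end{proof}

We close by noting that the DFR assumption in Theorem \ref{th:main} cannot be replaced by larger variability in the convex order. Let the service time be $0$ or the sum of two independent unit exponentials, each with probability $1/2$. Its mean is one, and its expected excess over $t$ is $(1+t/2)e^{-t}\ge e^{-t}$, so it dominates the exponential in the convex order. Customers with zero service time do not affect the virtual waiting time. The delay probability therefore equals that of an $M/E_2/s$ queue with the same offered load, which is less than $C(s,a)$ for every $s\ge2$ by Theorem \ref{th:two}. For several servers, then, a stochastic comparison of the kind proposed in \cite{W83} needs more than the convex order.

We do not know whether the inequalities in \eqref{eq:main} are reversed for every distribution with increasing failure rate. The identity \eqref{eq:id} holds for all phase-type distributions. When service times are nearly constant, however, the two tags tend to complete in turn, and the weights \eqref{eq:weight} need not have a common sign.

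\end{document}
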